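# Preventive replacement under geometric-process models: The exact planning horizon of a failure record

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a geometric process (GP), future replacement ages are chosen by extrapolating a trend from a short failure record. Recent work quantifies the uncertainty of the estimated optimal age, but does not determine when acting on the data is cheaper than letting the unit fail. We settle this question for the expected one-cycle cost rate. Suppose that $n$ complete inter-failure times are observed, the baseline is Weibull or gamma with shape $m$, and preventive and corrective replacement cost $C_p<C_f$. A rule for cycle $N>n$ can improve on run-to-failure for every geometric ratio if and only if
$$N-1<\left(1-\frac{C_p}{C_f}\right)\frac{m\,n(n-1)}{2}.$$
The condition is necessary even if the baseline is known. When it holds, one explicit randomized rule succeeds over a nonparametric class of baselines. For $m=1$, this class contains all distributions with increasing failure rate average. For known shape and cycles up to any fixed fraction of the horizon, we also determine the exponential order of the largest attainable saving. When $n^{3/2}\ll N\ll n^2$, the Weibull exponent remains attainable under a nonparametric aging assumption alone.

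## 1 Introduction

The geometric process of Lam (1988) describes a repairable system whose lifetimes are rescaled by a fixed ratio after each repair. When maintenance is planned cycle by cycle, a natural objective is the expected cost per unit time within the cycle (Ansell et al. 1984; Coolen-Schrijner and Coolen 2007). Wu et al. (2026) combine this criterion with generalized inference for exponential, gamma and Weibull GPs. They show that the ratio is estimated at rate $n^{-3/2}$, construct intervals for the optimal replacement age, and propose a test between baselines. Their case study reports replacement ages as early as the fourth cycle.

An interval for the optimal age does not show that acting on it is worthwhile. The planner can always run the unit to failure, which needs no estimate, whereas premature replacement can make the cost rate arbitrarily large. It is therefore natural to ask how short the record can be, and how far ahead it can be used, before every method loses its advantage over run-to-failure.

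Earlier studies of replacement from data address other questions. Fox (1967) derives Bayesian policies for Weibull lifetimes with known shape, and de Jonge et al. (2015) examine how parameter uncertainty moves the optimal age. Recent work covers estimation under failure-rate constraints (Chan et al. 2026), the learning of block replacement schedules (Ganesaraman and Kulkarni 2026), and asymptotically optimal condition-based policies (Moradi et al. 2026). The closest finite-sample theory lies outside maintenance. Operational statistics gives best equivariant inventory rules (Liyanage and Shanthikumar 2005; Chu et al. 2008). The pricing literature obtains guarantees under hazard-rate constraints by rescaling a sample statistic, possibly at random (Huang et al. 2018; Allouah et al. 2022; Kleer et al. 2026). We know of no earlier bound on all replacement rules under a GP.

We make three contributions.

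1. We identify a horizon, quadratic in $n$, at and beyond which run-to-failure is admissible for Weibull and gamma baselines. In this range, the Weibull plug-in rule and both interval endpoints of Wu et al. (2026) cost more than run-to-failure at every ratio and scale.
2. We construct a randomized rule that beats run-to-failure in every cycle before the horizon. It needs only a bound on the standardized moments of the baseline, so baseline discrimination cannot extend the horizon.
3. We determine how fast the attainable saving decays. For a Weibull baseline and $n^{3/2}\ll N\ll n^2$, the largest fraction of the full-information saving that can be guaranteed is
$$\exp\left\{-(6+o(1))\left(\frac{C_f}{C_f-C_p}\right)^2\frac{N^2}{m^2n^3}\right\}.$$
The same formula holds over a nonparametric aging class.

Section 2 sets up the decision problem. Sections 3 and 4 give the two sides of the horizon, and Section 5 gives the size of the saving. Section 6 revisits the aircraft example, and Section 7 closes the main text. The proofs are in the Supplementary Material.

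## 2 GP model and the saving of a replacement rule

Let $X_i=a^{-(i-1)}Y_i$, where $a>0$ is unknown and the $Y_i$ are independent copies of a lifetime $Y$ with baseline distribution $F$ on $(0,\infty)$. Fix integers $N>n\ge2$. A *rule* is a measurable replacement age $T\in(0,\infty]$ for cycle $N$, computed from $X_1,\ldots,X_n$ and possibly from independent random numbers. Run-to-failure is the rule $T=\infty$.

Let $0<C_p<C_f$. With planned age $\tau$, the realized cost rate is $C_f/X_N$ if $X_N\le\tau$, and $C_p/\tau$ otherwise. The expected saving over run-to-failure is therefore
$$E\left[\left(\frac{C_f}{X_N}-\frac{C_p}{\tau}\right)\mathbf 1\{X_N>\tau\}\right].\tag{1}$$
If $E(1/Y)<\infty$, this is the difference of the two one-cycle cost rates used by Wu et al. (2026). It remains finite when both rates are infinite, as under an exponential baseline.

Write $y=\log Y$ and define
$$p=\frac{C_f}{C_f-C_p}>1,\qquad G(h)=E\big[\{pe^{-y}-(p-1)e^{-h}\}\mathbf 1\{y>h\}\big],\qquad G(\infty)=0 .$$
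Expression (1) equals $(C_f-C_p)a^{N-1}G(\log(a^{N-1}\tau))$. We measure a rule by its standardized saving
$$S(T;a,F)=E\,G\big(\log(a^{N-1}T)\big)\in[-\infty,\infty).$$
With full information the best value is $G^*=\sup_hG(h)$. When $G^*>0$, the quotient $S/G^*$ is the fraction of the full-information saving that the rule obtains.

**Definition.** A rule is *harmless* on a class $\mathcal F$ if $S(T;a,F)\ge0$ for all $a>0$ and $F\in\mathcal F$. The *value of the record* is
$$V_{n,N}(\mathcal F)=\sup_T\ \inf_{a>0,\ F\in\mathcal F}S(T;a,F)/G^*.$$

Our arguments use the function
$$\Psi(h)=E(e^{-h}-e^{-y})_+=\int_h^\infty e^{-x}\Pr(y>x)\,dx,\qquad \Psi(\infty)=0.$$
Directly from the definitions, with $\Psi'$ denoting the right derivative,
$$G=-\Psi'-p\Psi,\qquad \Psi(h)\le e^{-h},\qquad |G(h)|\le pe^{-h}.\tag{2}$$
Moreover, $G(h)\to-\infty$ as $h\to-\infty$. The next two lemmas are proved in Section S1.

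**Lemma 1.** *Let $B=\{G+\frac{p-1}{2}\Psi\}_+$. Then $B(h)\le e^{-h}\Pr(y>h)$, and $B$ vanishes on some interval $(-\infty,h_0]$. In particular, $G^*\le\sup B\le e^{-h_0}$. One $h_0$ serves any tight family of laws of $y$.*

**Lemma 2.** *Let $p<u<v$ and $EY^{v-1}<\infty$. Let $\zeta=u^{-1}\log U_1+v^{-1}\log U_2$, with $U_1,U_2$ independent and uniform on $(0,1)$. Put $\kappa_w=(w-p)/\{w(w-1)\}$. Then, for every real $h$,*
$$E\,G(h+\zeta)\ge\frac{uv}{v-u}\left\{\kappa_u\,EY^{u-1}e^{-uh}-\kappa_v\,EY^{v-1}e^{-vh}\right\}.$$

For a given $m>0$, define the horizon and the relative position of the target cycle by
$$H_n=\frac{m\,n(n-1)}{2p},\qquad t=\frac{N-1}{H_n}.$$

## 3 Replacement beyond the horizon

The first theorem allows the planner to know the baseline, including its scale. Its assumption holds for Weibull and gamma baselines with shape $m$, and thus for the exponential baseline with $m=1$. The proof, in Section S2, adapts the differential-inequality approach to admissibility of Hodges and Lehmann (1951).

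**Theorem 1.** *Let $F$ have a positive, continuously differentiable density $f$ with $xf'(x)/f(x)<m-1$ for all $x>0$. Suppose that $N-1\ge H_n$.*

1. *If $S(T;a,F)\ge0$ for every $a>0$, then $T=\infty$ almost surely.*
2. *There is a constant $C=C(F,p)$ such that, for every rule and all $0<a_0<a_1$,*
$$\inf_{a_0\le a\le a_1}S(T;a,F)\le\frac{C}{(N-1)\log(a_1/a_0)}.$$

By part 2, knowing that the system deteriorates ($a\ge1$) does not permit a positive guaranteed value of $S$. The theorem also covers records censored by earlier planned replacements, since such records can be generated from the complete one.

For standard procedures, the loss occurs at every ratio. Suppose that
$$T(x_1,cx_2,\ldots,c^{n-1}x_n)=c^{N-1}T(x_1,\ldots,x_n)\quad\text{for all }c>0.\tag{3}$$
Then $S$ does not depend on $a$, and part 1 gives the following consequence.

**Corollary 1.** *Under the assumptions of Theorem 1, a rule that satisfies (3) and is finite with positive probability has $S(T;a,F)<0$ for every $a$.*

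Under a Weibull baseline with scale $\eta$, the optimal age is $\tau_N^*=\eta a^{-(N-1)}\{(p-1)/m\}^{1/m}$. Up to a constant factor, the transformation in (3) replaces $a$ by $ca$ in the likelihood. It also preserves the measure $da\,dm\,d\eta/(am\eta)$ that defines the fiducial distribution of Wu et al. (2026). Hence the maximum likelihood estimate of $\tau_N^*$ and all its fiducial quantiles satisfy (3) whenever they are defined.

## 4 Replacement within the horizon

Say that a class $\mathcal F$, closed under changes of scale, has *index $m$* if
$$\mu(s):=\sup_{F\in\mathcal F}E\,e^{s(y-Ey)}<\infty\quad\text{for all }s>-m .$$
Lemma 2 with large $h$ shows that $G^*>0$ throughout such a class.

Let $\mathcal I_m$ be the class of baselines for which $-\log\{1-F(x)\}/x^m$ is nondecreasing. It contains every Weibull baseline with shape at least $m$. The class $\mathcal I_1$ consists of all baselines with increasing failure rate average (IFRA). The following lemma is proved in Section S1.

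**Lemma 3.** *The class $\mathcal I_m$ has index $m$, with $\mu(s)=e^{c_Es/m}\Gamma(1+s/m)$, where $c_E$ is Euler's constant. The gamma baselines with shape at least $m$ also form a class of index $m$, as does the union of the two classes.*

Our rule is a randomly rescaled geometric extrapolation. For $1\le j<n$, set
$$b_i=-\frac{2N-n-j-1}{nj}\quad(i\le j),\qquad b_i=\frac{2N-j-1}{n(n-j)}\quad(i>j).\tag{4}$$
These weights satisfy $\sum b_i=1$ and $\sum ib_i=N$. Given $p<u<v$ with $v\max_ib_i<m$, define
$$T=K\,U_1^{1/u}U_2^{1/v}\prod_{i=1}^nX_i^{b_i},\qquad K^{v-u}=\frac{2\kappa_v}{\kappa_u}\,\mu(v-1)\prod_{i=1}^n\mu(-vb_i).\tag{5}$$
For $j=1$ we have $\max_ib_i=tm/p$, so suitable $u$ and $v$ exist exactly when $t<1$. Section S3 proves the following guarantee.

**Theorem 2.** *Let $\mathcal F$ have index $m$, and suppose that $N-1<H_n$.*

1. *Rule (5) satisfies $\inf_{a>0,F\in\mathcal F}S/G^*>0$.*
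2. *For each $t_0<1$ there is a constant $C=C(\mathcal F,m,p,t_0)$ such that, whenever $t\le t_0$, some choice of $j,u,v$ gives*
$$\inf_{a>0,\ F\in\mathcal F}S/G^*\ge\exp\{-C(1+N^2/n^3)\}.$$

Theorems 1 and 2 leave no gap. If a class of index $m$ contains a Weibull or gamma baseline with shape $m$, then
$$V_{n,N}(\mathcal F)>0\quad\Longleftrightarrow\quad N-1<H_n.\tag{6}$$
For the next-cycle decision $N=n+1$, the condition becomes
$$n>1+\frac{2C_f}{m(C_f-C_p)}.\tag{7}$$

**Remark.** Plug-in estimation cannot reach this horizon for large $n$. Under a fixed Weibull baseline, its standardized log age is $-(N-1)\log(\hat a/a)+O_P(1)$. By Theorem 6 of Wu et al. (2026), $n^{3/2}(\hat a-a)$ has a nondegenerate centered normal limit. If $n\to\infty$ and $N/n^{3/2}\to\infty$, the log age therefore falls below any fixed level with probability tending to $1/2$, and $S\to-\infty$.

## 5 The largest attainable saving

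### 5.1 Weibull and gamma baselines with known shape

Fix $k,\alpha>0$ and put $m=k\alpha$. Let $\mathcal G$ be the scale family in which $(Y/\eta)^k\sim\mathrm{Ga}(\alpha,1)$. It has index $m$. The Weibull family has $\alpha=1$, and the gamma family has $k=1$.

Let $G$ and the density $g$ of $y$ refer to $\eta=1$, and write $\mathbf g(\mathbf x)=\prod_{i\le n}g(x_i)$. The log data are $x_i=y_i+\theta_i$, where $\theta_i=\log\eta-(i-1)\log a$ ranges over the plane of affine sequences. The fraction saved is $EG(\log T-\theta_N)/G^*$.

For $t<1$, let $\log T^*$ be the smallest maximizer in $(-\infty,\infty]$ of
$$\Phi_{\mathbf x}(h)=\int G(h-\theta_N)\,\mathbf g(\mathbf x-\boldsymbol\theta)\,d\boldsymbol\theta,$$
where $d\boldsymbol\theta$ is Lebesgue measure on that plane. This nonrandomized rule follows the construction of Pitman (1939), which also underlies operational statistics. Its saving is governed by
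$$I(t)=\sup_{\lambda>0}\left\{\lambda t-\log\frac{\sinh\lambda}{\lambda}\right\},$$
the large-deviation rate function of the uniform distribution on $[-1,1]$. The proof is in Section S4.

**Theorem 3.** *Fix $t_0<1$ and put $\sigma=t\sqrt n$. There is a constant $C=C(k,\alpha,p,t_0)$ such that the following hold whenever $t\le t_0$.*

1. *At every $(a,\eta)$, the rule $T^*$ has $S/G^*\ge\exp\{-\alpha nI(t)-C(1+\sigma)\}$.*
2. *At every $(a,\eta)$, every rule harmless on $\mathcal G$ has $S/G^*\le\exp\{-\alpha nI(t)+C(1+\sigma)\}$.*

*Consequently, $\log V_{n,N}(\mathcal G)\sim-\alpha nI(t)$ if $N/n^{3/2}\to\infty$ and $t\le t_0$.*

Part 2 is pointwise, so a harmless rule cannot improve the exponent even at one favored parameter value. The function $I(t)$ behaves like $3t^2/2$ near zero and diverges at the horizon $t=1$.

### 5.2 Unknown baseline

When $n^{3/2}\ll N\ll n^2$, replacing the Weibull model by an aging assumption leaves the leading exponent unchanged. The proof is in Section S5.

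**Theorem 4.** *Fix $m$ and $p$. If $N/n^{3/2}\to\infty$ and $N/n^2\to0$, then*
$$\log V_{n,N}(\mathcal I_m)\sim-\frac{6p^2N^2}{m^2n^3}.$$
*The same relation holds for the Weibull scale family with known shape $m$.*

## 6 Implications for the aircraft data

Wu et al. (2026) fit a Weibull GP with shape $1.135$ to 27 failures of Plane 7913. Table 1 evaluates (6) and (7), treating that shape as the true value.

**Table 1.** Limits on the use of the record when $m=1.135$.

| $C_f/C_p$ | 1.25 | 1.5 | 2 | 5 | 10 |
|---|---|---|---|---|---|
| Fewest failures for a guaranteed next-cycle saving | 10 | 7 | 5 | 4 | 3 |
| Last cycle with a guaranteed saving when $n=27$ | 80 | 133 | 200 | 319 | 359 |

The first row bears on the early-cycle recommendations. Suppose that cycle 4 is planned from three failures. By Corollary 1, the plug-in age and both interval endpoints have a higher expected cost rate than run-to-failure whenever $C_f/C_p\le8.4$. If cycle 5 is planned from four failures, the same holds whenever $C_f/C_p\le2.4$. Early replacement may still be justified in these cases by a reliability requirement or by prior information about the ratio.

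## 7 Conclusion

Under the one-cycle criterion, a record from a Weibull or gamma GP supports a guaranteed saving exactly when $N-1<H_n$. This boundary is the same whether the baseline is known or is only assumed to lie in a class of index $m$. The attainable saving decays exponentially once $N$ exceeds the order $n^{3/2}$, so it is very small near the horizon of a long record.

The constants in rule (5) have not been optimized for practical use. When $N$ is a fixed fraction of $H_n$, our results determine the exponent over $\mathcal I_m$ only up to a constant factor.

# Supplementary Material

Below, $c$ and $C$ are positive constants that may change between occurrences. They do not depend on $n$, $N$ or the rule.

## S1 Proofs of Lemmas 1–3

**Lemma 1.** By (2),
$$e^h\left\{G(h)+\tfrac{p-1}{2}\Psi(h)\right\}=\Pr(y>h)-\tfrac{p+1}{2}E(1-e^{h-y})_+ .$$
This gives the bound on $B$. As $h\to-\infty$, the last expectation tends to one, uniformly over a tight family. Since $(p+1)/2>1$, the right side is eventually negative. ∎

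**Lemma 2.** The density of $\zeta$ is $\chi(x)=\frac{uv}{v-u}(e^{ux}-e^{vx})_+$. Integration by parts in (2) gives
$$EG(h+\zeta)=\int\Psi(h+x)\{\chi'(x)-p\chi(x)\}\,dx .$$
The boundary term at $-\infty$ vanishes because $u>1$. Next,
$$\chi'(x)-p\chi(x)\ge\frac{uv}{v-u}\{(u-p)e^{ux}-(v-p)e^{vx}\}.$$
Equality holds for $x<0$. For $x>0$, the left side is zero and the right side is negative. Finally, Fubini's theorem gives
$$\int\Psi(h+x)e^{wx}dx=\frac{e^{-wh}EY^{w-1}}{w(w-1)},\qquad w\in\{u,v\}.\qquad∎$$

**Lemma 3.** For $F\in\mathcal I_m$, let $H=-\log(1-F)$. Represent $Y=H^{-1}(Z)$ with $Z\sim\mathrm{Exp}(1)$, and put $w=m^{-1}\log Z$. For $c\ge1$ we have $H(cx)\ge c^mH(x)$, and hence $H^{-1}(c^mz)\le cH^{-1}(z)$. Thus both $y$ and $w-y$ are nondecreasing functions of $w$. Chebyshev's association inequality and Jensen's inequality yield
$$Ee^{s(w-Ew)}\ge Ee^{s(y-Ey)}\,Ee^{s\{w-y-E(w-y)\}}\ge Ee^{s(y-Ey)}.$$
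The left side is $e^{c_Es/m}\Gamma(1+s/m)$, and the Weibull baseline with shape $m$ attains it.

For a gamma baseline with shape $\alpha\ge m$,
$$\log Ee^{s(y-Ey)}=s^2\int_0^1(1-x)\psi_1(\alpha+sx)\,dx.$$
The trigamma function $\psi_1$ is decreasing, so this is largest at $\alpha=m$. The claim about the union follows. ∎

## S2 Proof of Theorem 1

Put $s=-(N-1)\log a$, $\ell_i=(i-1)/(N-1)$ and $D=\log T$. The log data $\mathbf x$ have density $\rho(s)=\prod_{i\le n}g(x_i-s\ell_i)$, where $g$ is the density of $y$. Define
$$S(s)=E_sG(D-s),\qquad A(s)=E_s\Psi(D-s),\qquad W_s=-\rho'(s)/\rho(s).$$
The assumption on $f$ says that $(\log g)'<m$. Therefore
$$W_s=\sum_{i=1}^n\ell_i(\log g)'(x_i-s\ell_i)<m\sum_{i=1}^n\ell_i=p/t\le p.\tag{S1}$$
The law of $W_s$ under $P_s$ does not depend on $s$.

Suppose that $S\ge0$ on $[s_0,s_1]$. On this interval $E_s|G(D-s)|\le2G^*$, and Lemma 1 gives
$$\tfrac{p-1}{2}A(s)\le E_sB(D-s)\le e^{-h_0}.\tag{S2}$$
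For fixed data and random numbers, (2) gives
$$\frac{d}{ds}\{\Psi(D-s)\rho(s)\}=\{G(D-s)+(p-W_s)\Psi(D-s)\}\rho(s).$$
Integrate over $s$, the data and the random numbers. The first term is absolutely integrable and the second is nonnegative, so
$$A(s_1)-A(s_0)=\int_{s_0}^{s_1}\big\{S(s)+E_s[(p-W_s)\Psi(D-s)]\big\}\,ds.\tag{S3}$$
Equations (S1)–(S3) imply
$$(s_1-s_0)\inf_{[s_0,s_1]}S\le 2e^{-h_0}/(p-1).$$
This bound is trivial if $S$ is negative somewhere on the interval, so part 2 follows.

Now let $S\ge0$ on the whole line. Then $A$ is bounded and nondecreasing. By (S3), there are $s_j\to\infty$ with
$$E_{s_j}[(p-W_{s_j})\Psi(D-s_j)]\to0.$$
The factor $p-W_{s_j}$ is strictly positive and has a fixed law. Hence $\Psi(D-s_j)\to0$ in $P_{s_j}$-probability. Since $\Psi$ is positive and decreasing, $D-s_j\to\infty$ in probability.

The function $B$ is bounded and vanishes at $\infty$, so (S2) gives $A(s_j)\to0$. As $A$ is nonnegative and nondecreasing, it is identically zero. Thus $D=\infty$ almost surely. ∎

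## S3 Proof of Theorem 2

Since $\sum b_i=1$, the quotient $S/G^*$ is unchanged by rescaling the baseline. We may therefore take $Ey=0$. The resulting laws of $y$ are tight because $\mu(\pm m/2)<\infty$. Thus $G^*\le C$ by Lemma 1.

Since $\sum(i-1)b_i=N-1$,
$$\log(a^{N-1}T)=\log K+\sum b_iy_i+\zeta .$$
Apply Lemma 2 conditionally on the data. By Jensen's inequality, $EY^{u-1}\ge1$ and $Ee^{-u\sum b_iy_i}\ge1$. Hence
$$S\ge\frac{uv}{v-u}\Big\{\kappa_uK^{-u}-\kappa_vK^{-v}\mu(v-1)\prod_i\mu(-vb_i)\Big\}=\frac{uv\,\kappa_u}{2(v-u)}K^{-u}.\tag{S4}$$
This proves part 1.

For part 2, take $\delta=1-\sqrt{t_0}$ and $j=1+\lfloor\delta(n-1)\rfloor$, and fix $p<u<v<p/\sqrt{t_0}$. Then $j\ge\delta(n-1)$ and $n-j\ge\sqrt{t_0}(n-1)$. Formula (4) gives
$$\max_ib_i\le\sqrt{t_0}\,m/p,\qquad \max_i|b_i|\le CN/n^2\le C.$$
The numbers $-vb_i$ thus lie in a fixed compact subset of $(-m,\infty)$. On this set, the inequality
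$$e^{sy}\le1+sy+\tfrac12s^2y^2(1+e^{sy})$$
and the index assumption give $\log\mu(s)\le Cs^2$. Therefore
$$\log K\le C\Big(1+\sum b_i^2\Big)\le C(1+N^2/n^3),$$
and (S4) completes the proof. ∎

## S4 Proof of Theorem 3

### S4.1 Preliminaries

Let $M_{\mathbf x}(w)=\int e^{w\theta_N}\mathbf g(\mathbf x-\boldsymbol\theta)\,d\boldsymbol\theta$. With the weights (4) for $j=1$, the integrand equals $\prod_ie^{wb_i\theta_i}g(x_i-\theta_i)$. For $w\in\{0,1\}$ we have $wb_i<m$, so each factor is bounded and integrable in $\theta_i$. Thus $M_{\mathbf x}(0)$ and $M_{\mathbf x}(1)$ are finite.

By (2), $\Phi_{\mathbf x}$ is continuous on $(-\infty,\infty]$ and vanishes at $\infty$. By Fatou's lemma, it tends to $-\infty$ at $-\infty$. Hence $T^*$ is well defined and $\max\Phi_{\mathbf x}\ge0$.

Call $D$ equivariant if $D(\mathbf x+\boldsymbol\theta)=D(\mathbf x)+\theta_N$. Both $\log T^*$ and, given $U_1,U_2$, the logarithm of (5) are equivariant. Their saved fractions do not depend on $\boldsymbol\theta$, so we evaluate them at $\boldsymbol\theta=0$.

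Let $Q$ have a positive density $q$ for which $\bar q(\mathbf x)=\int q(\mathbf x-\boldsymbol\theta)d\boldsymbol\theta$ is finite. For equivariant $D$, substituting $\mathbf x=\mathbf y+\boldsymbol\theta$ gives
$$E_Q\frac{\Phi_{\mathbf x}(D(\mathbf x))}{\bar q(\mathbf x)}=\int G(D(\mathbf y))\mathbf g(\mathbf y)\frac{\int q(\mathbf y+\boldsymbol\theta)d\boldsymbol\theta}{\bar q(\mathbf y)}\,d\mathbf y=S.\tag{S5}$$
The interchange is valid because $G$ is bounded above. In particular, $T^*$ saves at least as much as (5).

Put $\Lambda=\alpha nI(t)$. For $t\le t_0$ we have $\Lambda\asymp\sigma^2\asymp N^2/n^3$. If $\sigma$ is bounded, the theorem follows from Theorem 2 and $S\le G^*$. We therefore assume that $\sigma$, and hence $n\ge\sigma^2$, exceeds a large constant.

Both bounds use an exponential change of measure, as in Cramér's theorem. Let $\lambda$ solve $\coth\lambda-1/\lambda=t$. Then $\lambda\asymp t$, and $\lambda$ attains the supremum defining $I(t)$. Set
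$$z(r)=\frac{1}{1+\lambda(t+r)},\qquad r_i=\frac{2i-n-1}{n},\qquad z_i=z(r_i)\quad(i\le n).$$
Since $1/z(\pm1)=\lambda e^{\pm\lambda}/\sinh\lambda$, the function $z$ is bounded above and away from zero on $[-1,1]$. Also, $|z-1|\le Ct$ there.

Direct integration shows that the averages of $z$, $rz$ and $\log z$ over $[-1,1]$ are $1$, $-t$ and $-I(t)$. These functions have uniformly bounded derivatives, so
$$\sum(1-z_i)=O(1),\qquad\sum r_i(1-z_i)=nt+O(1),\qquad\alpha\sum\log z_i=-\Lambda+O(1).\tag{S6}$$
The definition of $t$ gives
$$pr_N=mnt+O(1),\qquad r_N\asymp\sigma\sqrt n.\tag{S7}$$

### S4.2 The saving of $T^*$

Let $Q$ be the law of $x_i=k^{-1}\log(z_i\xi_i)$, where the $\xi_i$ are independent $\mathrm{Ga}(\alpha,1)$ variables. Write $\theta_i=\vartheta_1+\vartheta_2r_i$ and take $d\boldsymbol\theta=d\vartheta_1d\vartheta_2$. With $\omega(x)=e^{-x}-1+x$, equations (S6) and (S7) give
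$$\log\frac{e^{p\theta_N}\mathbf g(\mathbf x-\boldsymbol\theta)}{\mathbf g(\mathbf x)}=k\sum z_i(\xi_i-\alpha)\theta_i-\sum z_i\xi_i\,\omega(k\theta_i)+O(|\vartheta|).$$
Direct calculation also gives
$$\log\frac{q(\mathbf x-\boldsymbol\theta)}{q(\mathbf x)}=k\sum(\xi_i-\alpha)\theta_i-\sum\xi_i\,\omega(k\theta_i),\qquad 
\log\frac{\mathbf g(\mathbf x)}{q(\mathbf x)}=\sum\{\alpha\log z_i+(1-z_i)\xi_i\}.$$
The last sum has mean $-\Lambda+O(1)$ and variance at most $C\sigma^2$.

By Chebyshev's inequality, there is an event $\mathcal E$ with $Q(\mathcal E)\ge1/2$ on which:

- both sums that are linear in $\boldsymbol\theta$ have absolute value at most $C\sqrt n|\vartheta|$ for all $\vartheta$;
- $\sum\xi_i\le2\alpha n$, and the sums of $\xi_i$ over $\{r_i\le-1/2\}$ and over $\{r_i\ge1/2\}$ are each at least $\alpha n/8$;
- $\mathbf g(\mathbf x)/q(\mathbf x)\ge e^{-\Lambda-C\sigma}$.

On one of the two index sets, $\vartheta_1$ and $\vartheta_2r_i$ have the same sign, so $|\theta_i|\ge|\vartheta|/2$ there. Also, $\omega(x)\ge c\min(x^2,|x|)$. On $\mathcal E$, both sums involving $\omega$ are therefore at least $cn\min(|\vartheta|^2,|\vartheta|)$. For $|\vartheta|\le1$, they are at most $Cn|\vartheta|^2$.

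Take $u=p+1/\sigma$ and $v=p+2/\sigma$. By (S7), $|(w-p)\theta_N|\le C\sqrt n|\vartheta|$ for $w\in\{u,v\}$. Integrate over $|\vartheta|\le n^{-1/2}$ for a lower bound, and over the plane for upper bounds. On $\mathcal E$ this yields
$$M_{\mathbf x}(u)\ge c\,\mathbf g(\mathbf x)/n,\qquad M_{\mathbf x}(v)\le C\mathbf g(\mathbf x)/n,\qquad\bar q(\mathbf x)\le Cq(\mathbf x)/n.$$
By Lemma 2, for every $h$,
$$\max\Phi_{\mathbf x}\ge E\Phi_{\mathbf x}(h+\zeta)\ge uv\sigma e^{-uh}\big\{\kappa_uEY^{u-1}M_{\mathbf x}(u)-e^{-h/\sigma}\kappa_vEY^{v-1}M_{\mathbf x}(v)\big\}.$$
Here $\kappa_u\asymp\kappa_v\asymp1/\sigma$, and both moments of $Y$ are bounded above and away from zero. Choose $h$ to be a sufficiently large constant multiple of $\sigma$. Then $\max\Phi_{\mathbf x}\ge e^{-C\sigma}\mathbf g(\mathbf x)/n$ on $\mathcal E$. The maximum is nonnegative elsewhere, so (S5) gives $S\ge e^{-\Lambda-C\sigma}$. This proves part 1.

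### S4.3 The saving of a harmless rule

Let $D=\log T$ be harmless. Replacing $D(\mathbf x)$ by $D(\mathbf x+\boldsymbol\theta)-\theta_N$ preserves harmlessness, so it suffices to bound the saving at $\boldsymbol\theta=0$. Call a quantity *small* if it is at most $e^{-\Lambda+C\sigma}$, and put $\varepsilon=1/\sigma$.

Consider the submodel $\boldsymbol\theta=s\boldsymbol\ell$, where now $\ell_i=(t+r_i)/(t+r_N)$. Then $\ell_N=1$, and $|\ell_i|\le C/(\sigma\sqrt n)$ for $i\le n$. Define $\rho(s)$, $S(s)$, $A(s)$ and $W_s$ as in Section S2. The score
$$W_s=\sum\ell_i\{m-ke^{k(x_i-s\ell_i)}\}$$
is increasing in $s$.

**Step 1. If $P_s(\mathcal A)$ is small and $|s'-s|\le2\sigma$, then $P_{s'}(\mathcal A)$ is small.**

Put $\delta_i=k(s'-s)\ell_i=O(n^{-1/2})$. Take $\beta=c\sigma>1$, with $c$ so small that $\beta|\delta_i|\le1/4$. A gamma integral gives
$$E_s\left(\frac{dP_{s'}}{dP_s}\right)^\beta=\prod_i\left\{\frac{e^{-\beta\delta_i}}{1+\beta(e^{-\delta_i}-1)}\right\}^\alpha\le e^{C\beta^2\sum\delta_i^2}\le e^{C\beta^2}.$$
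Hölder's inequality gives $P_{s'}(\mathcal A)\le P_s(\mathcal A)^{1-1/\beta}e^{C\beta}$. The claim follows because $\Lambda/\beta\le C\sigma$.

**Step 2. The probability $\pi_0=P_0(W_{2\sigma}\ge p-3\varepsilon)$ is small.**

Let $\gamma=\lambda(t+r_N)/k\le C\sigma^2$. Then $\gamma W_0=\sum(1/z_i-1)(\alpha-e^{kx_i})$. By (S6) and (S7),
$$\log E_0e^{\gamma W_0}=\alpha n\lambda t-\Lambda+O(1),\qquad\gamma p=\alpha n\lambda t+O(1).$$
Markov's inequality shows that $P_0(W_0\ge p-3\varepsilon)$ is small. Since $\pi_0=P_{-2\sigma}(W_0\ge p-3\varepsilon)$, Step 1 applies.

**Step 3. A bound for fixed data.**

Put $\tilde G=G+\varepsilon\Psi\le B$, $w=p-2\varepsilon$ and $\pi(s)=\frac\varepsilon2e^{-\varepsilon|s|}$. Tail integrals of log-concave functions are log-concave. Since $g$ is log-concave, so is $\Psi$, and (2) shows that $\tilde G/\Psi$ is nondecreasing. Hence $\tilde G$ changes sign once, from negative to positive, at some $h_1\ge h_0\ge-\sigma$. For large $\sigma$, integration by parts gives
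$$\int_{-\sigma}^\infty\tilde G(h)e^{wh}dh=\Psi(-\sigma)e^{-w\sigma}-\varepsilon\int_{-\sigma}^\infty\Psi(h)e^{wh}dh\le e^{-(w-1)\sigma}-\varepsilon\Psi(1)\le0.\tag{S8}$$

Fix data and random numbers with $D<\infty$, and let $J=\int\tilde G(D-s)\rho(s)\pi(s)\,ds$.

Suppose first that $W_{D+\sigma}<p-3\varepsilon$. Then $\varphi(s)=e^{ws}\rho(s)\pi(s)$ is nondecreasing for $s\le D+\sigma$. The range $s>D+\sigma$ contributes nonpositively to $J$. The single sign change and (S8) therefore give
$$J\le\varphi(D-h_1)e^{-wD}\int_{-\sigma}^\infty\tilde G(h)e^{wh}dh\le0 .$$
Otherwise, $W_{s+2\sigma}\ge p-3\varepsilon$ for every $s\ge D-\sigma$. Put $B_\sigma=\sup_{h\ge\sigma}B(h)$. In both cases, and also when $D=\infty$,
$$J\le\int\big[B_\sigma+e^{-h_0}\mathbf 1\{W_{s+2\sigma}\ge p-3\varepsilon\}\big]\rho(s)\pi(s)\,ds.\tag{S9}$$
The number $B_\sigma$ is small, since $B_\sigma\le\Pr(y>\sigma)\le2^\alpha\exp(-e^{k\sigma}/2)$.

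**Step 4. The bound at $s=0$.**

Integrating (S9) over the data and random numbers gives
$$\int\{S(s)+\varepsilon A(s)\}\pi(s)\,ds\le B_\sigma+e^{-h_0}\pi_0 .$$
Since $S\ge0$, the integral $\int A\pi$ is small. The density $\pi$ gives a fixed positive mass to $[\sigma,2\sigma]$, so $A(s)$ is small for some $s$ in that interval. For this $s$, we have $A(s)\ge\Psi(0)P_s(D\le\sigma)$. Step 1 then shows that $P_0(D\le\sigma)$ is small. Finally,
$$S(0)\le B_\sigma+e^{-h_0}P_0(D\le\sigma),$$
which proves part 2.

A rule with a positive guarantee is harmless, so the assertion about $V_{n,N}(\mathcal G)$ follows. ∎

## S5 Proof of Theorem 4

The Weibull assertion follows from Theorem 3, because $I(t)\sim3t^2/2$ and $t\sim2pN/(mn^2)$. It also gives the upper bound for $\mathcal I_m$. For the lower bound, we extrapolate block statistics and adapt the multiplier in (5) to their variance.

The rule will be scale equivariant, so normalize $EY^m=1$. Then $-m^{-1}\log\mu(m)\le Ey\le0$. Thus $G^*$ and each moment $EY^s$ with $s>-m$ are bounded uniformly over the class. The variable $Z=Y^m$ is IFRA, and an IFRA variable has coefficient of variation at most one (Barlow and Proschan 1975, Chapter 4). Hence $\operatorname{Var}Z\le1$. All estimates below are uniform over $\mathcal I_m$.

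**Step 1. Block statistics.** For $L\ge2$ consecutive log lifetimes, put $r_i=(2i-L-1)/L$ and define
$$\phi(\gamma)=\frac1L\sum_{i=1}^Le^{my_i+\gamma r_i},\qquad\beta=\frac1m\log\min_\gamma\phi(\gamma).$$
Adding an affine sequence to the $y_i$ adds its value at the block center to $\beta$. The arithmetic–geometric mean inequality gives
$$\bar y\le\beta\le m^{-1}\log\phi(0)\le\max_iy_i.$$
Thus $E\beta^4$ is bounded uniformly in $L$. For fixed $L$, the variable $|\beta|$ has a uniformly bounded exponential moment.

By sixth-moment bounds, outside an event of probability $O(L^{-3})$ we have
$$|\phi(0)-1|\le1/20,\qquad|\phi'(0)|\le1/20,\qquad\phi''(0)\ge1/4.$$
In that case $\phi''\ge1/(4e)$ on $[-1,1]$. The minimizer lies in this interval, and $0\le\phi(0)-\min\phi\le2e\,\phi'(0)^2$. Consequently,
$$m\beta=\phi(0)-1+O\big(\{\phi(0)-1\}^2+\phi'(0)^2\big).$$
The remainder has second moment $O(L^{-2})$. Applying Cauchy–Schwarz to the cross term and on the exceptional event gives
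$$E\beta^2\le\frac1{m^2L}+O(L^{-3/2}).$$
Fix $\varepsilon\in(0,1/2)$, and then fix $L$ so that $\nu:=L\operatorname{Var}\beta\le(1+\varepsilon)/m^2$ throughout the class. The constants $c,C$ may now depend on $\varepsilon$.

**Step 2. Variance estimation.** Divide the observed log record into $\lfloor n/L\rfloor$ blocks and compute the statistic in each. Reserve the first $\lfloor\varepsilon n/L\rfloor$ blocks and group them into disjoint consecutive triples.

The second differences $\Delta$ within these triples are independent and free of the trend. They have mean zero, variance $6\nu/L$ and bounded fourth moments. Let $\hat\nu$ be the average of $\min(L\Delta^2/6,C_0)$, with $C_0$ large enough to make the bias at most $\varepsilon/2$. Hoeffding's inequality gives
$$\Pr(|\hat\nu-\nu|>\varepsilon)\le2e^{-cn}.$$

**Step 3. Extrapolation.** Regress the remaining block statistics on their centers by least squares, and let $\hat\theta_N$ be the fitted value at $N$. Its error is
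$$R=\hat\theta_N+(N-1)\log a=\sum_jd_j\beta_j,$$
where the $\beta_j$ are independent copies of $\beta$, independent of $\hat\nu$. The least squares weights satisfy
$$\sum d_j=1,\qquad\max|d_j|=O(N/n^2)\to0,\qquad\Omega:=\frac1L\sum d_j^2\sim\frac{12N^2}{(1-\varepsilon)^3n^3}.$$
In particular, $\Omega\to\infty$ and $\Omega=o(n)$. Near zero,
$$\log Ee^{s\beta}=sE\beta+s^2\nu/(2L)+O(|s|^3).$$
Hence, for each fixed $w$,
$$\log Ee^{-wR}=w^2\nu\Omega/2+o(\Omega).\tag{S10}$$

**Step 4. The rule.** Take $u=p+\varepsilon$ and $v=p+2\varepsilon$, and set
$$\log T=\hat\theta_N+h+\zeta,\qquad h=v(\hat\nu+2\varepsilon)\Omega .$$
Condition on $\hat\nu$. If $|\hat\nu-\nu|\le\varepsilon$, then $v(\nu+\varepsilon)\Omega\le h\le v(\nu+3\varepsilon)\Omega$. Apply Lemma 2 at $h+R$ and average over $R$. By (S10), the negative term divided by the positive term has magnitude at most
$$C\exp\big[\varepsilon\{(u+v)\nu\Omega/2-h\}+o(\Omega)\big]\le Ce^{-\varepsilon^2\Omega+o(\Omega)}\to0 .$$
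The conditional saving is therefore at least
$$\exp\big[\{u^2\nu/2-uv(\nu+3\varepsilon)+o(1)\}\Omega\big]\ge\exp\left[-\left\{\frac{p^2}{2m^2}+C_1\varepsilon+o(1)\right\}\Omega\right],$$
where $C_1$ depends only on $m$ and $p$.

If $|\hat\nu-\nu|>\varepsilon$, we still have $h\ge0$. By (2), (S10) and $Ee^{-\zeta}<\infty$, the conditional saving is at least $-e^{C\Omega}$. This event contributes at least $-2e^{-cn+C\Omega}$, which is negligible against the preceding bound because $\Omega=o(n)$.

Since $G^*\le C$, it follows that
$$\liminf\frac{n^3}{N^2}\log V_{n,N}(\mathcal I_m)\ge-\frac{12}{(1-\varepsilon)^3}\left(\frac{p^2}{2m^2}+C_1\varepsilon\right).$$
Letting $\varepsilon\to0$ completes the proof. ∎
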